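# On the Everywhere Convergence of a Recursive Kernel Discrimination Rule: Dvoretzky Covering by Majority Vote

Claude

*Autonomous unpublished manuscript*

**Summary.** The recursive kernel rule of Devroye and Wagner is Bayes risk consistent when $h_n\to0$ and $S_n=h_1^d+\dots+h_n^d\to\infty$. We ask when it is right at *every* point. Let two classes have constant, positive and unequal weighted densities on an open set $G\subset R^d$. Let the kernel be compactly supported and mildly regular, let $nh_n^d$ be bounded and $S_n\to\infty$, and let $\Delta$ be the Chernoff exponent of the vote.

If $\Delta nh_n^d\le1+O(1/\log n)$, the rule eventually equals the Bayes rule on each compact subset of $G$ if and only if $\sum e^{-\Delta S_n}(\log n)^{-3/2}<\infty$. Permanently misclassified points appear at a different threshold, $\log n-\Delta S_n\sim\kappa(\log n)^{1/3}$, with $\kappa$ explicit; the borderline case is left open. For continuous, positive and unequal densities we find the threshold to first order.

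## Introduction

In two-class discrimination the data are independent, identically distributed pairs $(X_i,Y_i)$ with values in $R^d\times\{1,2\}$. We assume that $X_i$ has a density, and write $f_j$ for the density of the measure $P\{X_i\in\cdot\,,Y_i=j\}$. The Bayes rule selects the class with the larger $f_j(x)$.

Devroye and Wagner (1980) introduced a rule, numbered (22) in their paper, in which each observation keeps the bandwidth that it received on arrival. Put $\xi_i=-1$ if $Y_i=1$ and $\xi_i=1$ if $Y_i=2$, and let

$$Z_n(x)=\sum_{i=1}^n\xi_iK((X_i-x)/h_i).\tag{1}$$

The rule takes $g_n(x)=1$ when $Z_n(x)<0$ and $g_n(x)=2$ when $Z_n(x)>0$; ties are broken arbitrarily. They proved that its probability of error tends to the Bayes error with probability one (w.p.1) when $h_n\to0$ and $S_n=\sum_{i\le n}h_i^d\to\infty$. This allows $h_n^d$ to be of order $1/n$, which the usual condition $nh_n^d\to\infty$ for the nonrecursive rule excludes. Krzyżak and Pawlak (1984), Greblicki and Pawlak (1987) and Györfi, Kohler and Walk (1998) extended the theory of the underlying regression estimate. Their results concern almost all $x$, or an integrated error.

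The condition $S_n\to\infty$ is also Borel's condition for random balls of radii $h_n$ to cover almost every point infinitely often. Dvoretzky (1956) asked when every point is covered. We ask the corresponding question about $g_n$. Since votes can cancel, it has two readings. Is the rule right everywhere from some time on? Is there no point at which it is wrong from some time on? The two answers turn out to be different.

Let $\omega_\delta(u)$ be the oscillation of $K$ on the open ball with center $u$ and radius $\delta$. We assume throughout that

$$K\text{ is Borel},\quad 0\le K\le1,\quad K(u)=0\text{ for }\|u\|>1,\quad \int K>0,\tag{2}$$

$$\int\omega_\delta(u)\,du\le C\delta,\qquad 0<\delta\le1,\tag{3}$$

$$h_n>0,\qquad S_n\to\infty,\qquad \sup_n nh_n^d<\infty.\tag{4}$$

Given (2), condition (3) holds if $K$ is Lipschitz or is a nonincreasing function of $\|u\|$. For constants $a_1>a_2>0$ define

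$$\Delta=\max_{\theta\in R}\int\big[a_1(1-e^{-\theta K(u)})+a_2(1-e^{\theta K(u)})\big]\,du.\tag{5}$$

The maximum is positive and is attained at a unique point, which is positive. From now on $\theta$ denotes this point. Set

$$\sigma^2=\frac{\theta^2}{\Delta}\int K^2\,(a_1e^{-\theta K}+a_2e^{\theta K}),\qquad \kappa=\tfrac32(3\pi^2\sigma^2)^{1/3}.\tag{6}$$

For the window kernel, which is the indicator of the unit ball, $\theta=\frac12\log(a_1/a_2)$ and $\Delta=V(\sqrt{a_1}-\sqrt{a_2})^2$, where $V$ is the volume of that ball. Maximizing under the integral sign shows that no kernel satisfying (2) has a larger $\Delta$.

Let $G$ be a nonempty open set. We use one or the other of the hypotheses

$$f_1\ge a_1\ \text{ and }\ f_2\le a_2\quad\text{almost everywhere on }G,\tag{7}$$

$$f_1\le a_1\ \text{ and }\ f_2\ge a_2\quad\text{almost everywhere on }G.\tag{8}$$

Neither requires any continuity of the densities.

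**Theorem 1.** *Assume (2–4).*

(i) *If (7) holds and*

$$\sum_{n=2}^\infty\frac{e^{-\Delta S_n}}{(\log n)^{3/2}}<\infty,\tag{9}$$

*then w.p.1, $\sup_{x\in A}Z_n(x)\to-\infty$ for every compact $A\subset G$. In particular, $g_n\equiv1$ on $A$ for all large $n$.*

(ii) *If (8) holds, the series in (9) diverges, and*

$$\Delta nh_n^d\le1+O(1/\log n),\tag{10}$$

*then w.p.1, $\limsup_n\operatorname{ess\,sup}_{x\in B}Z_n(x)=+\infty$ for every ball $B\subset G$. Moreover, w.p.1 the set of $x$ with $\limsup_nZ_n(x)=+\infty$ is residual in $G$.*

**Theorem 2.** *Assume (2–4), and put $\psi_n=\log n-\Delta S_n$.*

(i) *If (7) holds and $\limsup\psi_n/(\log n)^{1/3}<\kappa$, then w.p.1, $\liminf_nZ_n(x)=-\infty$ for every $x\in G$. In particular, $g_n(x)=1$ infinitely often at every $x\in G$.*

(ii) *If (8) holds and $\liminf\psi_n/(\log n)^{1/3}>\kappa$, then w.p.1 the set of $x$ with $Z_n(x)\to+\infty$ is dense in $G$. At each such point, $g_n(x)=2$ for all large $n$.*

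*Remark 1 (Three Phases).* Let $f_1=a_1$ and $f_2=a_2$ on $G$, so that both (7) and (8) hold. Under (10), the series (9) is then an exact zero-one test for eventual agreement with the Bayes rule on compact sets. Two families of bandwidths display the two thresholds.

- If $\Delta nh_n^d=1-\beta/\log n$ for large $n$, eventual agreement holds exactly when $\beta<1/2$.
- If $\Delta nh_n^d=1-\alpha(\log n)^{-2/3}$ for large $n$, permanently misclassified points exist when $\alpha>\kappa/3$ and do not exist when $\alpha<\kappa/3$.

Between the thresholds, for example when $\beta\ge1/2$ or $0<\alpha<\kappa/3$, every point is classified correctly infinitely often, but on a residual set the decision changes infinitely often.

*Remark 2 (Related Work on Random Covering).* With the window kernel and no wrong labels, $-Z_n(x)$ counts the balls that cover $x$, and both of our questions become Dvoretzky's. Shepp (1972) proved that arcs of decreasing lengths $l_n$ cover the unit-length circle infinitely often if and only if $\sum n^{-2}\exp(l_1+\dots+l_n)=\infty$. Zhou (2026) gives the criterion for balls in higher dimensions. For $nl_n=1-\beta/\log n$, Shepp's condition is $\beta\le1$. Label noise, however slight, thus splits this threshold in two, one on each side of it.

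The closest earlier results that we know are those of Fan (2002) and Barral and Fan (2005). They find the dimensions of the sets on the circle where the covering number grows at a given rate. Such first-order large deviation results do not separate the phases of Remark 1, throughout which $\Delta S_n\sim\log n$.

*Remark 3 (Related Work on Branching Random Walks).* Both thresholds have counterparts on trees. Theorem 1 corresponds to the integral test of Hu (2015) for the minimum of a branching random walk, which refines results of Hu and Shi (2009) and Aïdékon and Shi (2014). The form of $\kappa$ is that of Jaffuel's (2012) critical absorbing barrier. We borrow from these papers the exponential change of measure and the use of barriers and corridors. For the maximum of a log-correlated Gaussian field, see Madaule (2015).

The tree theorems do not apply to (1), because the balls overlap at every scale and there is no branching property. Lemmas 3 and 4 below take its place. They reduce all estimates to the vote at a single point, in any dimension, and lose only constant factors.

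*Remark 4 (Scope).* We do not decide the case $\psi_n\sim\kappa(\log n)^{1/3}$, and we do not claim Theorem 1(ii) without (10). The two halves of each theorem meet when the densities are constant on an open set. For varying densities we obtain only the first-order threshold that follows.

## An Application to the Probability of Error

Let $g^*$ be the Bayes rule. The excess probability of error incurred on a set $A$ is

$$e_n(A)=\int_{\{x\in A:\ g_n(x)\ne g^*(x)\}}|f_1(x)-f_2(x)|\,dx.$$

The theorem of Devroye and Wagner says that $e_n(R^d)\to0$. Away from the Bayes boundary and the edge of the support, a bandwidth of order $n^{-1/d}$ can make the excess exactly zero. Let $\Delta(x)$ be the value of (5) with $f_1(x),f_2(x)$ in place of $a_1,a_2$.

**Theorem 3.** *Assume (2), (3) and $nh_n^d\to c_0\in(0,\infty)$. Let $A$ be a nonempty compact set that is the closure of its interior. Suppose that $f_1$ and $f_2$ are continuous, positive and nowhere equal on a neighborhood of $A$. Put $\Delta_*=\min_A\Delta(x)$.*

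(i) *If $c_0\Delta_*>1$, then w.p.1, for all large $n$, $g_n=g^*$ on $A$ and so $e_n(A)=0$.*

(ii) *If $c_0\Delta_*<1$, then w.p.1, $e_n(A)>0$ infinitely often, and some $x\in A$ has $g_n(x)\ne g^*(x)$ for all large $n$.*

For the window kernel the critical value of $c_0$ is the reciprocal of $V\min_A(\sqrt{f_1}-\sqrt{f_2})^2$.

## Proofs

The letters $C$ and $c$ denote positive constants that may change from line to line. They never depend on the running indices or on the points $x,y$. We write $|\cdot|$ for Lebesgue measure. The probability space is taken complete, so that projections of Borel sets are events.

Let $B$ be a closed ball whose concentric double $B'$ lies in $G$ and satisfies $(a_1+a_2)|B'|\le1$. The interiors of countably many such balls form a base for $G$, so it suffices to work on one of them.

Replacing $h_i$ by $\min(h_i,\varepsilon)$ changes finitely many terms. It therefore changes $Z_n(x)$ and $S_n$ by uniformly bounded amounts, which affects neither the hypotheses nor the conclusions. So we may assume that every $h_i$ is less than 1 and less than the radius of $B$, and that

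$$v_i:=(a_1+a_2)Vh_i^d\le1/4.$$

Call an i.i.d. sample $(X_i,\xi_i)$ *flat* if $\xi_i\in\{-1,0,1\}$, if $X_i\in B'$ whenever $\xi_i\ne0$, and if on $B'$

$$P\{X_i\in dz,\ \xi_i=-1\}=a_1\,dz,\qquad P\{X_i\in dz,\ \xi_i=1\}=a_2\,dz.$$

**Lemma 1.** *Under (7), the data can be coupled with a flat sample whose sums $Z_n'$ satisfy $Z_n\le Z_n'$ on $B$ for all $n$. Under (8), the same holds with $Z_n\ge Z_n'$.*

*Proof.* Assume (7). Keep an observation of class 2 if it lies in $B'$. Keep an observation of class 1 at $z\in B'$ with probability $a_1/f_1(z)$. The event that the observation is not kept has probability

$$1-a_1|B'|-\int_{B'}f_2\ \ge\ \int_{B'}(a_2-f_2).$$

We can therefore use part of this event to create a point with $\xi=1$ and intensity $a_2-f_2$ on $B'$, and set $\xi=0$ on the rest. On this event the old vote is nonpositive on $B$ and the new vote is nonnegative. Under (8), exchange the roles of the classes. Q.E.D.

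From now on the sample is flat. Let $\mathcal F_n$ be generated by the first $n$ observations. For $x\in B$ put

$$J_i(x)=\xi_iK((X_i-x)/h_i),\qquad \eta_i(x)=1\{\xi_i\ne0,\ \|X_i-x\|\le h_i\}.$$

The law of the sequence $(\eta_i(x),J_i(x))$ does not depend on $x$, and we often omit the argument. We have $E\eta_i=v_i$ and $Ee^{\theta J_i}=1-\Delta h_i^d$, with $\Delta h_i^d<v_i$. Write

$$\tau_n=\Delta S_n,\qquad \Pi_n=\prod_{i\le n}(1-\Delta h_i^d).$$

Since $\sum h_i^{2d}<\infty$, we have $ce^{-\tau_n}\le\Pi_n\le e^{-\tau_n}$.

Let $P_x$, with expectation $E_x$, be the law under which the observations are independent and the $i$-th has density $e^{\theta J_i(x)}/(1-\Delta h_i^d)$ relative to its law under $P$. Then

$$dP=\Pi_ne^{-\theta Z_n(x)}\,dP_x\quad\text{on }\mathcal F_n.\tag{11}$$

Under $P_x$ the $\eta_i$ are independent, with $ch_i^d\le E_x\eta_i\le v_i$. Given all the $\eta_i$, the votes $J_i$ with $\eta_i=1$ are i.i.d. with a fixed nondegenerate law on $[-1,1]$. This law has mean zero, because the derivative in (5) vanishes at $\theta$. Also,

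$$E_x(\theta J_i)^2=\sigma^2\Delta h_i^d/(1-\Delta h_i^d).\tag{12}$$

For integers $t\ge0$ let $n_t=\min\{n\ge1:\tau_n\ge t\}$. A subscript $(t)$ stands for $n_t$, as in $Z_{(t)}$ and $\mathcal F_{(t)}$. We have $t\le\tau_{(t)}\le t+1/4$, and (4) gives $\log n_t\ge ct$.

**Lemma 2.** *Let $I$ be a finite set of indices and $s=\sum_{i\in I}h_i^d$. Let $W=\sum_{i\in I}J_i(x)$, and let $W^*$ be the largest of the partial sums of $W$, the empty sum included. Then for $a,b\ge0$,*

$$P_x\{W^*\le a,\ W\ge a-b\}\le C(1+a)(1+b)^2(1+s)^{-3/2}.\tag{13}$$

*There are also constants $C_0,R_0$, independent of $I$, such that*

$$P_x\Big\{W^*\le0,\ W\ge-C_0,\ \sum_{i\in I}v_i\eta_i\le R_0\Big\}\ge c(1+s)^{-3/2}.\tag{14}$$

*Proof.* We use Lemmas 2.2 and 2.5 of Aïdékon and Shi (2014). For a random walk $T_k$ with centered i.i.d. steps of finite positive variance they give

$$P\{\max_{k\le m}T_k\le a,\ T_m\ge a-b\}\le C(1+a)(1+b)^2(1+m)^{-3/2},$$

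and, for some $C_0$ and all large $m$,

$$P\{\max_{k\le m}T_k\le0,\ T_m\ge-C_0\}\ge c(1+m)^{-3/2}.$$

Our steps are bounded, so after enlarging $C_0$ the second inequality holds for all $m\ge0$.

Condition on the $\eta_i$ and apply these bounds with $m=N=\sum_{i\in I}\eta_i$. We have $cs\le E_xN\le Cs$ and $P_x\{N\le E_xN/2\}\le e^{-E_xN/8}$, which gives (13). For (14), take $R_0=4\sum_{i\geq1}v_i^2$. By Markov's inequality, the events $N\le4E_xN$ and $\sum_Iv_i\eta_i\le R_0$ hold together with $P_x$-probability at least $1/2$. Q.E.D.

**Lemma 3.** *For $y\in B$ and $n\ge1$ there are random variables $D_1,\dots,D_{2n}\in[0,1]$, with $D_i$ a function of the $i$-th observation, whose sum $D$ satisfies $E_yD\le C$ and*

$$|Z_m(x)-Z_{\min(m,n)}(y)|\le D\qquad\text{for }\|x-y\|<n^{-1/d},\ m\le2n.\tag{15}$$

*Consequently $E_ye^{\lambda D}\le C_\lambda$ for every $\lambda>0$.*

*Proof.* Put $r=n^{-1/d}$ and

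$$D_i=|\xi_i|\,\omega_{r/h_i}((X_i-y)/h_i)\quad(i\le n),\qquad D_i=|\xi_i|\,1\{\|X_i-y\|\le r+h_i\}\quad(i>n).$$

Then (15) holds. For $i\le n$, condition (3) gives $ED_i\le Crh_i^{d-1}$ if $r\le h_i$, while $ED_i\le Cr^d$ if $r>h_i$. For $i>n$, condition (4) gives $ED_i\le C/n$. Therefore

$$ED\le C+Cn^{-1/d}\sum_{i\le n}i^{-1+1/d}\le C.$$

The tilted density of a single observation is bounded, so $E_yD\le C$. Finally, $E_ye^{\lambda D}\le\prod_i(1+e^\lambda E_yD_i)$. Q.E.D.

Call $\Phi(x)$ *$R$-admissible* if, for some $m$, it is a fixed bounded nonnegative Borel function of $(\eta_i(x),J_i(x))_{i\le m}$ that vanishes when $\sum_{i\le m}v_i\eta_i(x)>R$. We call $m$ its horizon.

**Lemma 4.** *Let $F(x)$ be a finite sum of $R$-admissible variables, and let $N_s$ be the $L_2(P)$ norm of $E\{F(x)\mid\mathcal F_{(s)}\}$, which does not depend on $x\in B$. Then*

$$E\Big(\int_BF(x)\,dx\Big)^2\le Ce^{4R}\sum_{s=1}^\infty\frac{N_s^2}{n_{s-1}}.$$

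*Proof.* Let $\rho_s=2\sup_{i>n_s}h_i$, so that $\rho_s\le Cn_s^{-1/d}$. For distinct $x,y\in B$, let $s\ge1$ be the smallest integer with $\|x-y\|>\rho_s$. The pairs with a given $s$ have measure at most $C/n_{s-1}$.

Fix such a pair. For $i>n_s$ we have $\eta_i(x)\eta_i(y)=0$. Hence the joint law of $(\eta_i(x),J_i(x))$ and $(\eta_i(y),J_i(y))$ has a density relative to the product of its marginals. This density equals $(1-2v_i)/(1-v_i)^2\le1$ when both indicators vanish, $1/(1-v_i)$ when exactly one does, and 0 otherwise. In every case it is at most $\exp\{2v_i(\eta_i(x)+\eta_i(y))\}$.

Let $\Phi$ and $\Psi$ be $R$-admissible. Apply this bound to the indices $i>n_s$ that lie within both horizons. Each later observation affects at most one of $\Phi(x)$ and $\Psi(y)$. We obtain

$$E\{\Phi(x)\Psi(y)\mid\mathcal F_{(s)}\}\le e^{4R}E\{\Phi(x)\mid\mathcal F_{(s)}\}\,E\{\Psi(y)\mid\mathcal F_{(s)}\}.$$

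Summing over the terms of $F$ and using the Cauchy–Schwarz inequality gives $EF(x)F(y)\le e^{4R}N_s^2$. Now integrate over $x$ and $y$. Q.E.D.

*Proof of Theorem 1(i).* We first show that for $L\ge1$, $M\ge0$ and $n\ge1$,

$$P\Big\{\max_{m\le n}\sup_BZ_m\le L,\ \max_{n<m\le2n}\sup_BZ_m>L-M\Big\}\le CLe^{-\theta L+(\theta+1)M}\frac{ne^{-\tau_n}}{(1+\tau_n)^{3/2}},\tag{16}$$

with $C$ independent of $L$ and $M$.

Cover $B$ by at most $Cn$ open balls of radius $n^{-1/d}$ with centers $y\in B$. By Lemma 3, the event in (16) implies that for one of these centers

$$\max_{m\le n}Z_m(y)\le L,\qquad b:=L-Z_n(y)\le M+D.$$

Call this event $\mathcal E_y$. Since $Z_{2n}(y)\ge Z_n(y)-D$, on $\mathcal E_y$ we have

$$e^{-\theta Z_{2n}(y)}\le e^{-\theta L+(\theta+1)M}e^{\lambda D-b},\qquad\lambda=2\theta+1.$$

By (11),

$$P(\mathcal E_y)\le e^{-\tau_n-\theta L+(\theta+1)M}\,E_y\big\{e^{\lambda D-b};\ \max_{m\le n}Z_m(y)\le L\big\}.\tag{17}$$

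The variable $D$ is not independent of the walk. To separate them, put $\delta_i=e^{\lambda D_i}-1$ and expand

$$e^{\lambda D}=\sum_{I\subset\{1,\dots,2n\}}\ \prod_{i\in I}\delta_i.$$

Fix a set $I$ with $k$ elements, and form $W$ and $W^*$ at $y$ from the indices in $\{1,\dots,n\}\setminus I$. They are independent of $(\delta_i)_{i\in I}$. On the event in (17), $W^*\le L+k$ and $b\ge(L+k-W)-2k$.

The sum of the remaining $h_i^d$ is at least $S_n-k$. Splitting the range of $L+k-W$ into unit intervals and using (13), we get

$$E_y\{e^{-(L+k-W)};\ W^*\le L+k\}\le C(1+L+k)(1+k)^{3/2}(1+\tau_n)^{-3/2}.$$

So for some constant $C_1$, the expectation in (17) is at most

$$C_1L(1+\tau_n)^{-3/2}\sum_I\prod_{i\in I}(C_1E_y\delta_i)\le C_1L(1+\tau_n)^{-3/2}\exp(C_1e^\lambda E_yD).$$

Since $E_yD\le C$, summing over the centers proves (16).

The terms of (9) decrease, so (9) implies $ne^{-\tau_n}(\log n)^{-3/2}\to0$. Thus $\tau_n\ge\frac12\log n$ for large $n$. By Cauchy's condensation test, the right side of (16) is summable along $n=2^j$.

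Taking $M=0$, and noting that $Z_1\le1$, we get

$$P\{\sup_n\sup_BZ_n>L\}\le CLe^{-\theta L}.$$

Hence w.p.1 all the $Z_n$ are bounded above on $B$ by some integer $L$. Applying (16) and the Borel–Cantelli lemma for each pair of integers $L,M$ now shows that $\sup_BZ_n\to-\infty$ w.p.1. Q.E.D.

*Proof of Theorem 1(ii).* Put $w_t=n_te^{-t}$. We begin by showing that, for some $\gamma>0$,

$$w_t\ge c\,w_s(s/t)^\gamma\quad(1\le s\le t),\qquad\text{and}\qquad\sum_{t\ge1}w_tt^{-3/2}=\infty.\tag{18}$$

Write $\ell_t=\log n_t$. Summing (10) over $n_s<n\le n_t$ gives

$$t-s-1\le\ell_t-\ell_s+C\log(\ell_t/\ell_s).$$

If $\ell_t-\ell_s\ge t-s$, then $w_t\ge w_s$. Otherwise $\ell_t/\ell_s\le Ct/s$, because $\ell_s\ge cs$, and the first claim follows from the display. For the second claim, the terms of (9) with $n_t\le n<n_{t+1}$ add up to at most $Cw_{t+1}(t+1)^{-3/2}$.

Let $\Lambda=2(\gamma+2)/\theta$. For $t\ge4$, let $\mathcal E_t(x)$ be the event that

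$$\max_{m\le n_t}Z_m\le0,\qquad Z_{(t)}\ge-C_0,\qquad\sum_{i\le n_t}v_i\eta_i\le R_0,$$

$$Z_{(s)}\le-\Lambda\log s\quad\text{for }s_0\le s\le t/2.$$

By (14), the first three requirements have $P_x$-probability at least $ct^{-3/2}$. Apply (13) before and after time $n_s$. This shows that the first two hold, while the fourth fails at a given $s$, with $P_x$-probability at most $C(1+\log s)^3s^{-3/2}t^{-3/2}$. These bounds are summable in $s$, so we can fix $s_0$ such that $P_x(\mathcal E_t)\ge ct^{-3/2}$.

The variable $\Phi_t=1_{\mathcal E_t}/\Pi_{(t)}$ is $R_0$-admissible. By (11) and (13),

$$ct^{-3/2}\le E\Phi_t\le Ct^{-3/2}.\tag{19}$$

Let $N(s,t)$ be the $L_2(P)$ norm of $E\{\Phi_t\mid\mathcal F_{(s)}\}$. We claim that for $s\ge1$,

$$e^{-s/2}N(s,t)\le\begin{cases}Cs^{-3/4}(1+|t-s|)^{-3/2}&\text{if }t/2<s\le2t,\\[2pt] Cs^{-(\gamma+2)/2}\,t^{-3/2}&\text{otherwise.}\end{cases}\tag{20}$$

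If $s>t$, then $N(s,t)^2=E\Phi_t^2\le Ce^tt^{-3/2}$, which implies (20).

Now let $s\le t$ and $z=Z_{(s)}$. Let $\mathcal H$ be the event that the first and fourth requirements hold up to time $n_s$. By (11), and by (13) applied to the indices in $(n_s,n_t]$,

$$E\{\Phi_t\mid\mathcal F_{(s)}\}\le C\,\Pi_{(s)}^{-1}e^{\theta z}(1+|z|)(1+t-s)^{-3/2}\,1_{\mathcal H}.$$

Squaring and using (11) again,

$$N(s,t)^2\le Ce^s(1+t-s)^{-3}E_x\{e^{\theta z}(1+|z|)^2;\ \mathcal H\}.$$

By (13), the last expectation is at most $Cs^{-3/2}$. If $s_0\le s\le t/2$, then $z\le-\Lambda\log s$ on $\mathcal H$, and the expectation is at most $Cs^{-\theta\Lambda/2}=Cs^{-\gamma-2}$. The values $s<s_0$ are absorbed in the constant. This proves (20).

Choose the weights $q_t=w_{\lfloor t/4\rfloor}$. By (18), $\sum q_tt^{-3/2}=\infty$, and $q_t\le Cw_{s-1}$ whenever $t/2<s\le2t$. Given $T\ge4$, take $T'$ so large that

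$$\mu:=\sum_{t=T}^{T'}q_tt^{-3/2}\ge1,$$

and put

$$F=\sum_{t=T}^{T'}q_t\Phi_t,\qquad Q_s=\sum_{\substack{T\le t\le T'\\ t/2<s\le2t}}q_t(1+|t-s|)^{-3/2}.$$

Then $Q_s\le Cw_{s-1}$ and $\sum_ss^{-3/2}Q_s\le C\mu$. Also $w_{s-1}\ge cs^{-\gamma}$. Lemma 4, Minkowski's inequality and (20) give

$$E\Big(\int_BF\Big)^2\le C\sum_{s\ge1}\frac{s^{-3/2}Q_s^2+s^{-\gamma-2}\mu^2}{w_{s-1}}\le C(\mu+\mu^2)\le C\mu^2.$$

By (19), $E\int_BF\ge c\mu$. Therefore $P\{\int_BF>0\}\ge c$, with $c$ independent of $T$. So with positive probability there are infinitely many $n$ for which $Z_n\ge-C_0$ on a subset of $B$ of positive measure. By Kolmogorov's zero-one law,

$$\limsup_n\operatorname{ess\,sup}_BZ_n>-\infty\quad\text{w.p.1}.\tag{21}$$

It remains to replace the finite lower bound by $+\infty$. Fix positive integers $L,M$. Put $H_n=\{x\in B:Z_n(x)\ge-M\}$, and let $\mathcal B$ be the event that $\operatorname{ess\,sup}_BZ_m>L$ for some $m$.

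Under $P$, a fixed $x$ has $\eta_i(x)=1$ infinitely often after time $n$. The corresponding votes are i.i.d. and are positive with positive probability. Hence, given $\mathcal F_n$, each $x\in H_n$ later has $Z_m(x)>L$ with probability at least some $p=p(L,M)>0$.

By Fubini's theorem, the expected fraction of $H_n$ that does so is at least $p$. Thus $P(\mathcal B\mid\mathcal F_n)\ge p$ on $\{|H_n|>0\}$. By Lévy's zero-one law, $\mathcal B$ occurs w.p.1 on the event that $|H_n|>0$ infinitely often. Together with (21), this shows that $P(\mathcal B)=1$ for every $L$. Since $Z_m\le m$, the first assertion follows.

For the second assertion we return to the original data. By (3), $K$ is continuous almost everywhere, and so is each $Z_n$. By the first assertion, the union over $n$ of the interiors of $\{Z_n>L\}$ is therefore dense in $G$, for every $L$. Baire's theorem completes the proof. Q.E.D.

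For Theorem 2, write

$$\kappa_0=\tfrac32\pi^2\sigma^2,\qquad U_n(x)=\theta Z_n(x)/\tau_n^{1/3},$$

and note that $\kappa=\min_{b>0}(b+\kappa_0/b^2)$. For a positive integer $\nu$, put $t_k=(\nu k)^3$. The $k$-th *block* consists of the indices $n$ with $n_{t_{k-1}}<n\le n_{t_k}$. The next lemma is a form of the small deviation estimate of Mogul'skii (1974).

**Lemma 5.** *Let $I$ be an open interval of length $b$, let $I'$ be its open middle third, and let $\varepsilon>0$. There is a $\nu$ such that for all large $k$,*

$$P_x\{U_n\in\bar I\text{ throughout block }k\mid\mathcal F_{(t_{k-1})}\}\le e^{-\nu(\kappa_0/b^2-\varepsilon)},\tag{22}$$

*and, on the event $U_{(t_{k-1})}\in I'$,*

$$P_x\{U_n\in I\text{ throughout block }k,\ U_{(t_k)}\in I'\mid\mathcal F_{(t_{k-1})}\}\ge e^{-\nu(\kappa_0/b^2+\varepsilon)}.\tag{23}$$

*Proof.* Fix $\nu$, write $t=t_{k-1}$, and let $k\to\infty$. Then $t_k-t\sim3\nu t^{2/3}$, and $\tau_n/t\to1$ uniformly on the block. The votes are independent, centered and bounded, with variances given by (12). By the invariance principle for triangular arrays, the process $t^{-1/3}\theta(Z_n-Z_{(t)})$, indexed by $(\tau_n-t)/t^{2/3}$, converges weakly to Brownian motion on $[0,3\nu]$ with variance parameter $\sigma^2$.

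Use the sine expansion for this motion killed on leaving $I$. From any starting point, it stays in $\bar I$ with probability at most $Ce^{-\nu\kappa_0/b^2}$. From any point in the closure of $I'$, it stays in $I$ and ends in $I'$ with probability at least $ce^{-\nu\kappa_0/b^2}$. Both bounds hold for large $\nu$, with $C$ and $c$ independent of $\nu$.

Choose $\nu$ with $2C\le e^{\varepsilon\nu}$ and $c/2\ge e^{-\varepsilon\nu}$. The portmanteau theorem, applied along convergent subsequences of starting points, gives (22) and (23) uniformly in the starting point. Q.E.D.

*Proof of Theorem 2(i).* The hypothesis implies $\tau_n\ge(1-o(1))\log n$. Hence there is an $a\in(0,\kappa)$ with $\psi_n\le a\tau_n^{1/3}$ for all large $n$.

Fix $b>0$, a real $\beta$, and a small $\varepsilon>0$. Let $\mathcal E_n$ be the event that some $x\in B$ satisfies both

$$\max_{n<m\le2n}\theta Z_m(x)\ge\beta\tau_n^{1/3},\tag{24}$$

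$$-\varepsilon\le U_m(x)\le b\quad\text{for all }m\le n\text{ with }\tau_m\ge\varepsilon^3\tau_n.\tag{25}$$

Use the same $Cn$ centers as in the proof of (16). At a center $y$ close to $x$, Lemma 3 and (24) give

$$\theta Z_{2n}(y)\ge\beta\tau_n^{1/3}-2\theta D.$$

If also $\theta D\le\varepsilon^2\tau_n^{1/3}$, then (25) gives $U_m(y)\in[-2\varepsilon,b+\varepsilon]$ for the same indices $m$. These indices contain at least $(1-\varepsilon)\tau_n^{1/3}/\nu-2$ complete blocks. So by (22), for large $n$ this confinement has $P_y$-probability at most

$$p_n=C\exp\Big\{-(1-\varepsilon)\Big(\frac{\kappa_0}{(b+3\varepsilon)^2}-\varepsilon\Big)\tau_n^{1/3}\Big\}.$$

Since $ne^{-\tau_n}=e^{\psi_n}$, formula (11) yields

$$P(\mathcal E_n)\le Ce^{(a-\beta)\tau_n^{1/3}}\Big[e^{2\varepsilon^2\tau_n^{1/3}}p_n+\max_yE_y\{e^{2\theta D};\ \theta D>\varepsilon^2\tau_n^{1/3}\}\Big].$$

By Lemma 3, the last term in the bracket is $O(e^{-\lambda\tau_n^{1/3}})$ for every $\lambda$. Thus, if $\beta>a-\kappa_0/b^2$ and $\varepsilon$ is small enough, then $P(\mathcal E_n)\le C\exp(-c\tau_n^{1/3})$. This is summable along $n=2^j$. If (25) is dropped, the bracket is replaced by $\max_yE_ye^{2\theta D}\le C$, and we get summability for every $\beta>a$.

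Apply the Borel–Cantelli lemma for all rational $b$ and $\beta$, noting that $\tau_{2n}-\tau_n$ is bounded. Outside a single null set the following argument then applies.

Suppose that some $x\in B$ has $\liminf Z_n(x)>-\infty$, and put $u=\limsup U_n(x)$. Then $0\le u\le a$. For each rational $b>u$, the point $x$ satisfies (25) for all large $n$, so $u\le a-\kappa_0/b^2$. Letting $b\downarrow u$ shows that $u>0$ and

$$u+\kappa_0/u^2\le a<\kappa.$$

This is impossible, since $\kappa$ is the minimum of the left side. Q.E.D.

*Proof of Theorem 2(ii).* By hypothesis there is an $a>\kappa$ with $\psi_n\ge a(\log n)^{1/3}$ for all large $n$. It follows that

$$n_s\ge c\exp(s+as^{1/3}).\tag{26}$$

Take $b=(2\kappa_0)^{1/3}$, so that $b+\kappa_0/b^2=\kappa$. Choose $z,\varepsilon>0$ with $a':=\kappa+z+2\varepsilon<a$. Apply Lemma 5 with $I=(z,z+b)$.

For a large $k_0$, let $\mathcal H_{k_0}$ be the event $U_{(t_{k_0})}\in I'$, and put $p_{k_0}=P_x(\mathcal H_{k_0})$. This probability is positive. Indeed, for some fixed $\delta>0$, each vote has positive probability of lying in $[\delta,1]$ and positive probability of being zero. For large $k_0$, the target interval for $Z_{(t_{k_0})}$ has length greater than 1 and lies in $(0,\delta n_{t_{k_0}})$.

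For $k>k_0$, let $\mathcal H_k$ be the event in (23), with the additional requirement that $\sum v_i\eta_i\le k^{-2}$, the sum being over block $k$. By Markov's inequality, this requirement fails with $P_x$-probability at most $Ck^2/n_{t_{k-1}}$, which tends to 0. So if $k_0$ is large enough,

$$p_k:=P_x(\mathcal H_k\mid\mathcal F_{(t_{k-1})})\ge e^{-\nu(\kappa_0/b^2+2\varepsilon)}\quad\text{on }\mathcal H_{k-1}.$$

Define, with $0/0=0$,

$$\Psi_k(x)=\Pi_{(t_k)}^{-1}\,e^{\theta Z_{(t_k)}(x)}\prod_{j=k_0}^k\frac{1_{\mathcal H_j}}{p_j}.$$

By (11), this is a martingale of mean one under $P$. Every $\Psi_k$ is $R$-admissible, with $R$ independent of $k$.

If $k_0<j\le k$ and $t_{j-1}<s\le t_j$, then

$$E\{\Psi_k\mid\mathcal F_{(s)}\}=\Pi_{(s)}^{-1}e^{\theta Z_{(s)}}\,\frac{P_x(\mathcal H_j\mid\mathcal F_{(s)})}{p_j}\prod_{i=k_0}^{j-1}\frac{1_{\mathcal H_i}}{p_i}.$$

This vanishes unless $U_{(s)}<z+b$. Since $\nu j\le s^{1/3}+\nu$, we obtain

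$$E\{\Psi_k\mid\mathcal F_{(s)}\}\le C\exp(s+a's^{1/3}).$$

The same bound holds for $s\le t_{k_0}$, after enlarging $C$, and for $s>t_k$, because the right side increases with $s$. The left side has mean one, so its second moment obeys this bound as well. Lemma 4 and (26) now give

$$\sup_kE\Big(\int_B\Psi_k\Big)^2\le C\sum_{s\ge1}e^{-(a-a')s^{1/3}}<\infty.$$

We finish with the random measure argument of Kahane and Peyrière (1976). For each continuous $\varphi$ on $B$, the martingale $\int_B\varphi\Psi_k$ converges w.p.1 and in $L_2$. Hence the measures $\Psi_k(x)\,dx$ converge weakly, w.p.1, to a random measure $\Gamma$ on $B$ with $E\Gamma(B)=|B|$.

The measures $dP\,\Gamma(dx)$ and $dP\,\Psi_k(x)\,dx$ give the same integral to $1_{\mathcal A}\varphi(x)$ for every $\mathcal A\in\mathcal F_{(t_k)}$ and every continuous $\varphi$. They therefore agree on the product of $\mathcal F_{(t_k)}$ with the Borel sets of $B$. In particular, w.p.1, $\Gamma\{x:\Psi_k(x)=0\}=0$ for all $k$.

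On the event $\Gamma(B)>0$, which has positive probability, some $x\in B$ thus satisfies every $\mathcal H_k$. For this $x$ we have $U_n(x)>z$ for all large $n$, and so $Z_n(x)\to+\infty$. The existence of a point of $B$ with $Z_n(x)\to+\infty$ does not depend on any finite set of observations. It therefore has probability one. Q.E.D.

*Proof of Theorem 3.* The quantity (5) is a finite, symmetric and convex function of $(a_1,a_2)$ on the open positive quadrant. Hence it is continuous. Also $S_n\sim c_0\log n$, so (4) holds.

If $c_0\Delta_*>1$, every point of $A$ has a neighborhood on which (7) holds, after exchanging the labels if necessary, with constants for which $c_0\Delta>1$. Then (9) holds. Theorem 1(i) and compactness give (i).

If $c_0\Delta_*<1$, there is an open ball in $A$ on which, after exchanging the labels if necessary, $f_1>f_2$ and (8) holds with $c_0\Delta<1$. Then (10) holds, the series in (9) diverges, and $\psi_n\sim(1-c_0\Delta)\log n$. Theorems 1(ii) and 2(ii) give (ii). Q.E.D.

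## References

1. Aïdékon, E., Shi, Z.: The Seneta–Heyde scaling for the branching random walk. Ann. Probab. **42**, 959–993 (2014)
2. Barral, J., Fan, A.H.: Covering numbers of different points in Dvoretzky covering. Bull. Sci. Math. **129**, 275–317 (2005)
3. Devroye, L.P., Wagner, T.J.: On the $L_1$ convergence of kernel estimators of regression functions with applications in discrimination. Z. Wahrscheinlichkeitstheorie verw. Gebiete **51**, 15–25 (1980)
4. Dvoretzky, A.: On covering a circle by randomly placed arcs. Proc. Nat. Acad. Sci. USA **42**, 199–203 (1956)
5. Fan, A.H.: How many intervals cover a point in Dvoretzky covering? Israel J. Math. **131**, 157–184 (2002)
6. Greblicki, W., Pawlak, M.: Necessary and sufficient consistency conditions for a recursive kernel regression estimate. J. Multivariate Anal. **23**, 67–76 (1987)
7. Györfi, L., Kohler, M., Walk, H.: Weak and strong universal consistency of semi-recursive kernel and partitioning regression estimates. Statist. Decisions **16**, 1–18 (1998)
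8. Hu, Y.: The almost sure limits of the minimal position and the additive martingale in a branching random walk. J. Theoret. Probab. **28**, 467–487 (2015)
9. Hu, Y., Shi, Z.: Minimal position and critical martingale convergence in branching random walks, and directed polymers on disordered trees. Ann. Probab. **37**, 742–789 (2009)
10. Jaffuel, B.: The critical barrier for the survival of branching random walk with absorption. Ann. Inst. H. Poincaré Probab. Statist. **48**, 989–1009 (2012)
11. Kahane, J.-P., Peyrière, J.: Sur certaines martingales de Benoit Mandelbrot. Adv. Math. **22**, 131–145 (1976)
12. Krzyżak, A., Pawlak, M.: Almost everywhere convergence of a recursive regression function estimate and classification. IEEE Trans. Information Theory IT-**30**, 91–93 (1984)
13. Madaule, T.: Maximum of a log-correlated Gaussian field. Ann. Inst. H. Poincaré Probab. Statist. **51**, 1369–1431 (2015)
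14. Mogul'skii, A.A.: Small deviations in a space of trajectories. Theor. Probab. Appl. **19**, 726–736 (1974)
15. Shepp, L.A.: Covering the circle with random arcs. Israel J. Math. **11**, 328–345 (1972)
16. Zhou, Y.: The higher-dimensional Shepp problem: an exact criterion for random ball coverings of tori. arXiv:2609.02156 (2026)
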